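# Nearly tight semidefinite lower bounds for odd cycle relaxations of quadratic programs with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chvátal–Gomory closure of the McCormick relaxation of the Boolean Quadric Polytope is described by the $A$-odd cycle inequalities. De Vries and Perscheid gave an extended formulation of it with $\mathcal O(|E|n)$ linear inequalities, where the sparsity graph has $n$ vertices and edge set $E$. We show that this size is optimal up to a polylogarithmic factor, even among *semidefinite* formulations, for every spectral expander whose degrees differ by at most a constant factor. For complete graphs we obtain the bound $\Omega(n^3/\log^3 n)$, which also holds for the metric polytope. If a semidefinite relaxation only has to *imply* the $A$-odd cycle inequalities, then its least matrix order on the same graphs is $n^2$, again up to a polylogarithmic factor.

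**Keywords** Nonconvex quadratic programming · Chvátal–Gomory closure · Extended formulation · Semidefinite extension complexity · Metric polytope

## 1 Introduction

De Vries and Perscheid [8] study compact relaxations of the nonconvex quadratic program with box constraints

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad \mathbf 0\le x\le\mathbf 1.\tag{BoxQP}$$

Let $G=(N,E)$, with $|N|=n$, be the graph of the off-diagonal non-zeros of $Q$. The Chvátal–Gomory closure $\mathrm{CG}$ of the McCormick relaxation of the Boolean Quadric Polytope $\mathrm{BQP}$ is given by the $A$-odd cycle inequalities [4, 5]. Boros et al. [5] describe it with $\mathcal O(n^3)$ inequalities. In [8], shortest path separation in the style of Barahona and Mahjoub [3] is turned into a formulation with $\mathcal O(|E|n)$ inequalities. Formulations of this size for the closely related cycle relaxation of the maximum cut problem are due to Lancia and Serafini [14] and Nguyen et al. [17].

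We ask how far this size can be reduced. Since strong relaxations of the BoxQP are often convex quadratic or semidefinite, we allow arbitrary semidefinite formulations and measure them by the total order of their matrices. The only earlier lower bound for this quantity that we know from the literature is $\dim\mathrm{CG}+1=n+|E|+1$, see [12].

Superpolynomial semidefinite lower bounds were first proved by Lee et al. [16], and exponential ones have recently been obtained by Kothari and Lin [13] and Pelleriti and Pokutta [20]. For a polytope with a compact formulation, however, the precise polynomial exponent matters. If certifying a fixed function requires squares of polynomials of degree $q$, then [16, Theorem 1.8] gives a lower bound with exponent $(q-1)/2$. We need the exponent $q$, for $q=2$ and $q=3$. Moreover, our graphs may have no cycles of bounded length. For *linear* formulations, a nearly tight polynomial bound has been obtained for the spanning tree polytope [19].

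We prove the following for every expander graph whose degrees differ by at most a constant factor. Both statements hold up to factors $(\log n)^{\mathcal O(1)}$.

- The least order of a semidefinite formulation of $\mathrm{CG}$ is $|E|n$. Hence the linear formulation of [8] is nearly optimal even among semidefinite ones.
- The least order of a semidefinite formulation of a set between $\mathrm{BQP}$ and $\mathrm{CG}$ is $n^2$. Hence passing to a stronger relaxation saves a factor of the average degree, and no more.

For cubic expanders, this raises the lower bound from linear to nearly quadratic. For complete graphs we prove the bound $\Omega(n^3/\log^3n)$ for $\mathrm{CG}$, as well as for the metric polytope and the metric cone. All formulations considered here may depend on $G$, but not on the numerical values in $Q$ and $c$.

## 2 Previous work and notation

We use the notation of [8]. Let

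$$\mathrm{BQP}^{LP}=\{(x,X)\in[0,1]^N\times\mathbb R^E\mid \max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\ \ \forall\, ij\in E\},$$

and let $\mathrm{BQP}$ be the convex hull of its integral points. Put $w^B_{ij}=x_i+x_j-2X_{ij}$ and $w^A_{ij}=1-w^B_{ij}$. Both lie in $[0,1]$ on $\mathrm{BQP}^{LP}$. A simple cycle $E^A\,\dot\cup\,E^B$ with $|E^A|$ odd gives the *$A$-odd cycle inequality*

$$\sum_{ij\in E^A}w^A_{ij}+\sum_{ij\in E^B}w^B_{ij}\ \ge\ 1.\tag{1}$$

Its *slack* is the left-hand side minus $1$. The polytope $\mathrm{CG}$ consists of the points of $\mathrm{BQP}^{LP}$ that satisfy all inequalities (1).

**Definition 2.1** A *semidefinite formulation of order $r$* of a set $K$ is a representation
$$K=\{p\mid \exists\, y:\ (p,y)\in\mathcal L,\ \mathcal M(p,y)\succeq0\},$$
where $\mathcal L$ is an affine space and $\mathcal M$ is an affine map into the real symmetric $r\times r$ matrices. The least such $r$ is denoted by $\operatorname{sxc}(K)$, and $\operatorname{sxc}(K)=\infty$ if there is none.

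A linear formulation with $r$ inequalities is the case of a diagonal $\mathcal M$. We need one direction of the factorization theorem, see [11].

**Lemma 2.2** *Let $K\neq\emptyset$ have a semidefinite formulation of order $r$. There are $r\times r$ matrices $V(p)\succeq0$, $p\in K$, such that every affine function $s$ that is bounded below on $K$ satisfies $s(p)-\inf_Ks=\operatorname{Tr}(UV(p))$ on $K$ for some $U\succeq0$.*

**Proof** Replace $\mathcal L$ by the affine hull of the feasible pairs $(p,y)$. The kernel of $\mathcal M$ at a relatively interior feasible pair is contained in its kernel at every feasible pair, and hence everywhere on $\mathcal L$. After deleting this kernel, the formulation is strictly feasible. Semidefinite duality gives $U\succeq0$ with $s-\inf_Ks=\operatorname{Tr}(U\mathcal M)$ on $\mathcal L$. Let $V(p)=\mathcal M(p,y)$ for one feasible $y$, and pad both matrices with zeros. □

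Functions of bits $\xi\in\{\pm1\}^M$ are written as multilinear polynomials $f=\sum_T\hat f(T)\xi^T$. The expectation for uniform bits is $\mathbb E_\xi$, and $\|f\|_p$ refers to it. For $\mu\in[-1,1]^M$, the expectation for independent bits with means $\mu_i$ is $\mathbb E_\mu$. For matrices, $\|\cdot\|$ is the Frobenius norm unless stated otherwise. We use hypercontractivity and one of its consequences [18, Chapter 9, in particular Theorem 9.22]:

$$\sum_T(p-1)^{|T|}\hat f(T)^2\le\|f\|_p^2\quad(1\le p\le2),\qquad\qquad \|f\|_2\le e^{\deg f}\|f\|_1.\tag{2}$$

Suppose that $G$ has minimum degree $d\ge1$ and maximum degree $\Delta$. Let $P$ be the matrix with entries $(\deg i\cdot\deg j)^{-1/2}$ for $ij\in E$ and $0$ elsewhere. It has the eigenvalue $1$ with unit eigenvector $(\sqrt{\pi_i})_i$, where $\pi_i=\deg i/(2|E|)$. We say that $G$ *has gap* $\gamma\in(0,\frac12]$ if the other $n-1$ eigenvalues have absolute value at most $1-\gamma$. *Expanders* are graphs with a gap bounded away from zero. We put

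$$\nu=\frac{2|E|}{\Delta},\qquad\Lambda=\frac{\ln n}{\gamma}.$$

Notice that $d\le\nu\le n$ and $\pi_i\le1/\nu$. For regular graphs, $\nu=n$ and $d\nu^2=2|E|n$.

## 3 Factorization and lower bounds

All implied constants in this section are absolute. We have not optimized the exponents of $\Lambda$.

**Theorem 3.1** *There is a constant $\varepsilon>0$ with the following property. Let $K\subseteq\mathbb R^N\times\mathbb R^E$ be a set on which every $A$-odd cycle inequality has slack at least $-\varepsilon$.*

*(a) If $G$ has gap $\gamma$ and $\mathrm{BQP}\subseteq K$, then $\operatorname{sxc}(K)=\Omega(\nu^2/\Lambda^{15})$.*

*(b) If $G$ has gap $\gamma$ and $\mathrm{CG}\subseteq K$, then $\operatorname{sxc}(K)=\Omega(d\nu^2/\Lambda^{45})$.*

*(c) If $G$ is complete, $n\ge 40$, and $\mathrm{CG}\subseteq K$, then $\operatorname{sxc}(K)=\Omega(n^3/\log^3n)$.*

The theorem is derived from Lemmas 3.3, 3.4 and 3.6–3.8. We split a cycle into five arcs and give all vertices of an arc the same label. A sum of squares that represents the slack must couple two distant arcs for integral points, and three arcs for certain fractional points. We then show that a small formulation has too few such couplings to serve a random cycle.

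**Definition 3.2** We use two *types* $q\in\{2,3\}$. Each has a set $Z$ of labels, a pseudometric $\delta$ on $Z$, and a family $\mathcal J$ of $q$-subsets of $\{1,\dots,5\}$. Two distinct indices are *adjacent* if they are consecutive modulo 5.

- For $q=2$, let $Z=\{\pm1\}$, let $\delta(a,b)=1$ for $a\ne b$, and let $\mathcal J$ consist of the nonadjacent pairs.
- For $q=3$, let $Z=\{\pm1\}^3$ and fix a map of $Z$ onto the vertices of the complete bipartite graph $K_{2,3}$. Let $\delta(a,b)$ be one third of the graph distance between the images of $a$ and $b$, and let $\mathcal J$ consist of all triples.

For $z\in Z^5$ put
$$s(z)=\sum_{k=1}^4\delta(z_k,z_{k+1})-\delta(z_5,z_1).$$
For a vector-valued function $u$ on $Z^5$, a set $J\in\mathcal J$, and $z,z'\in Z^5$ put
$$\partial_{J,z,z'}u=\sum_{J'\subseteq J}(-1)^{|J'|}u(z^{J'}),$$
where $z^{J'}$ agrees with $z'$ on $J'$ and with $z$ elsewhere.

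In both types, every member of $\mathcal J$ contains a nonadjacent pair. Labels are multiplied componentwise. The next lemma fixes the constant $\varepsilon$ of Theorem 3.1.

**Lemma 3.3** *There is $\varepsilon\in(0,1)$ such that the following holds for both types. If $u$ maps $Z^5$ into a Euclidean space and $\bigl|\|u(z)\|^2-s(z)\bigr|\le3\varepsilon$ for all $z$, then $\|\partial_{J,z,z'}u\|^2\ge3\varepsilon$ for some $J\in\mathcal J$ and $z,z'\in Z^5$.*

**Proof** The values of $u$ are bounded and span a space of dimension at most $|Z|^5$. By compactness, it suffices to exclude a function $u$ with $\|u\|^2=s$ for which all $\partial_{J,z,z'}u$ vanish. Every coordinate $h$ of such a function vanishes wherever $s$ does.

Let $q=2$. Taking $z'=-z$ shows that no monomial of $h$ contains a nonadjacent pair. So only the monomials $1$, $z_k$ and $z_kz_{k+1}$ occur, with indices modulo 5. As $s(-z)=s(z)$, the odd and the even part of $h$ both vanish on the zeros of $s$. These zeros include the six vectors $(1,\dots,1,-1,\dots,-1)$ with $0,\dots,5$ ones. Successive ones differ in a single entry, so the odd part, which is linear, is zero.

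The even part is an affine function of $t_k=\delta(z_k,z_{k+1})$, $k\le4$, and $t_5=1-\delta(z_5,z_1)$. On the zeros of $s$, the vector $t$ runs through all five unit vectors. Hence $h$ is a multiple of $\sum_kt_k-1=s$. Thus $s=\|u\|^2$ is a multiple of $s^2$. This is impossible because $s$ takes the values $2$ and $4$.

Let $q=3$. Identify each vertex of $K_{2,3}$ with one of its preimages and write $h(a,b,c)$ for $h(a,b,c,c,c)$. A mixed difference in all three arguments telescopes into differences with $J=\{1,2,k\}$, $k=3,4,5$, and so it vanishes. Therefore
$$h(a,b,c)=h_1(a,b)+h_2(b,c)+h_3(a,c)$$
for some functions $h_1,h_2,h_3$. From $h(a,a,c)=0$ we get $h_3(a,c)=-h_1(a,a)-h_2(a,c)$. From $h(a,b,b)=0$ we then get $h_1(a,b)=h_1(a,a)+h_2(a,b)-h_2(b,b)$. With $g(a,b)=h_2(a,b)-h_2(b,b)$, this yields
$$h(a,b,c)=g(a,b)+g(b,c)-g(a,c).$$
In particular, $\rho(a,b):=h(a,b,a)=g(a,b)+g(b,a)$ is symmetric.

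If $a,b,c$ is a path in $K_{2,3}$, then $h(a,b,c)=h(c,b,a)=0$, so $\rho(a,b)+\rho(b,c)=\rho(a,c)$. We continue as in the proof that $K_{2,3}$ gives an extreme metric, cf. Avis [2]. For a 4-cycle $a,b,c,b'$ we have
$$\rho(a,b)+\rho(b,c)=\rho(a,b')+\rho(b',c),\qquad \rho(b,a)+\rho(a,b')=\rho(b,c)+\rho(c,b').$$
Adding these equations gives $\rho(a,b)=\rho(c,b')$. Thus $\rho$ agrees on any two disjoint edges of $K_{2,3}$, and hence on all six edges. So $\rho$ is a multiple of $\delta$. Summing over the coordinates of $u$ shows that $2\delta(a,b)=s(a,b,a,a,a)$ is a fixed multiple of $\delta(a,b)^2$. This is impossible because $\delta$ takes the values $\frac13$ and $\frac23$. □

Next we replace one factor of a factorization by the square of a polynomial of low degree. This strategy is due to Lee et al. [16], and noise is used for related approximations in [13, 20]. We need a version whose degree is polynomial in the number $L$ of biased bits, although the corresponding densities can be almost as large as $2^L$. Our proof borrows the conjugation argument of Combes and Thomas [7].

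**Lemma 3.4** *Let $\alpha,\eta\in(0,1)$ and $L\ge1$, and let $\omega$ be drawn from a finite probability space. Let $\mu_\omega\in[-1+\eta,1-\eta]^M$ have at most $L$ non-zero entries. Let $U_\omega$ and $V(\xi)$ be positive semidefinite $r\times r$ matrices with $\mathbb E_\omega U_\omega=\mathrm{Id}$ and $\operatorname{Tr}(U_\omega V(\xi))\le1$ for all $\omega,\xi$. Then there is a matrix polynomial $R(\xi)$ with $r$ rows and degree at most*
$$D=\mathcal O\!\left(\frac{L\,(L+\ln(r/\alpha))}{\alpha\eta}\right)$$
*such that $\mathbb E_\omega\bigl|\mathbb E_{\mu_\omega}\operatorname{Tr}\bigl(U_\omega(V-RR^T)\bigr)\bigr|\le\alpha$.*

**Proof** As $R$ ranges over the polynomials of degree at most $D$ with any number of columns, the vectors $(\mathbb E_{\mu_\omega}\operatorname{Tr}(U_\omega RR^T))_\omega$ form a convex cone. Suppose that the claim fails. Then this cone can be separated from the $L^1$-ball of radius $\alpha$ around $(\mathbb E_{\mu_\omega}\operatorname{Tr}(U_\omega V))_\omega$. Let $(\lambda_\omega)$ be the separating vector, scaled to $\max_\omega|\lambda_\omega|=1$. Define
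$$\varphi_\omega(\xi)=\prod_i(1+\mu_{\omega,i}\xi_i)\in(0,2^L],\qquad F=\mathbb E_\omega\lambda_\omega\varphi_\omega U_\omega,\qquad W=\mathrm{Id}+\mathbb E_\omega\varphi_\omega U_\omega .$$
Since $\varphi_\omega$ is the density of $\mathbb E_{\mu_\omega}$, the separation reads

$$\mathbb E_\xi\operatorname{Tr}(FV)\le-\alpha,\qquad \mathbb E_\xi\operatorname{Tr}(R^TFR)\ge0\quad\text{whenever }\deg R\le D.\tag{3}$$

*Step 1: a function of unrestricted degree that violates the second inequality.* The eigenvalues of $W^{-1/2}FW^{-1/2}$ lie in $[-1,1]$ for every $\xi$. We have $\mathbb E_\xi\operatorname{Tr}(WV)\le2$. So $\operatorname{Tr}((F+\frac\alpha4W)V)$ has mean at most $-\alpha/2$, while it is always at least $-2^L$. Hence, with probability at least $\alpha2^{-L-1}$, the matrix $W^{-1/2}FW^{-1/2}$ has an eigenvalue below $-\alpha/4$.

Let $R_0=(\mathrm{Id}-W^{-1}F)^m$. If $t_j$ and $v_j$ are the eigenvalues and orthonormal eigenvectors of $W^{-1/2}FW^{-1/2}$, then
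$$\operatorname{Tr}(R_0^TFR_0)=\sum_jt_j(1-t_j)^{2m}\,v_j^TWv_j .$$
The terms with $t_j\ge0$ sum to at most $\operatorname{Tr}W$, which has mean $2r$. Since $W\succeq\mathrm{Id}$, we obtain

$$\mathbb E_\xi\operatorname{Tr}(R_0^TFR_0)\le2r-\alpha^22^{-L-3}(1+\alpha/4)^{2m}\le-1\tag{4}$$

for a suitable integer $m=\mathcal O((L+\ln(r/\alpha))/\alpha)$.

*Step 2: the coefficients of $R_0$ decay exponentially.* Equip the matrix-valued functions with $\langle Y,Y'\rangle=\mathbb E_\xi\operatorname{Tr}(Y^TY')$ and the norm $\|Y\|_2$. Let $F$ and $W$ act by left multiplication, and put $\|Y\|_W^2=\langle Y,WY\rangle\ge\|Y\|_2^2$. Let $\theta=1+\eta/(3L)$, and let $\Gamma$ be the operator that multiplies every monomial of degree $j$ by $\theta^j$.

On scalar functions of one bit, with basis $1,\xi_i$, multiplication by $1+a\xi_i$ has the matrix $\Phi=\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$. For $|a|\le1-\eta$, its eigenvalues are at least $\eta$. Conjugation by $\operatorname{diag}(1,\theta)$ changes it by at most $\theta-1$ in operator norm. The conjugate therefore equals $\Phi^{1/2}(\mathrm{Id}+\Xi)\Phi^{1/2}$, where $\Xi$ has operator norm at most $1/(3L)$. Taking the tensor product over the bits gives
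$$\Gamma\varphi_\omega\Gamma^{-1}=\varphi_\omega^{1/2}(\mathrm{Id}+\Xi_\omega)\varphi_\omega^{1/2},$$
where $\Xi_\omega$ has operator norm at most $(1+\frac1{3L})^L-1<\frac12$. These operators commute with the constant matrix $U_\omega^{1/2}$, so
$$\bigl|\langle Y,(\Gamma\varphi_\omega U_\omega\Gamma^{-1}-\varphi_\omega U_\omega)Y'\rangle\bigr|\le\tfrac12\langle Y,\varphi_\omega U_\omega Y\rangle^{1/2}\langle Y',\varphi_\omega U_\omega Y'\rangle^{1/2}.$$

Put $\tilde F=\Gamma F\Gamma^{-1}$ and $\tilde W=\Gamma W\Gamma^{-1}$. Averaging over $\omega$ and applying the Cauchy–Schwarz inequality yields
$$\langle Y,\tilde WY\rangle\ge\tfrac12\|Y\|_W^2,\qquad|\langle Y,\tilde FY'\rangle|\le\tfrac32\|Y\|_W\|Y'\|_W .$$
For $Y=\tilde W^{-1}\tilde FY'$, these inequalities give $\|Y\|_W\le3\|Y'\|_W$. Now $\Gamma R_0$ arises by applying $\mathrm{Id}-\tilde W^{-1}\tilde F$ exactly $m$ times to the constant function $\mathrm{Id}$. Hence $\|\Gamma R_0\|_2\le4^m\sqrt{2r}$.

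*Step 3: truncation.* Let $R$ be the part of $R_0$ of degree at most $D$. Then $\|R_0-R\|_2\le\theta^{-D}\|\Gamma R_0\|_2$ and $\|R\|_2\le\|R_0\|_2\le\|\Gamma R_0\|_2$. As $F$ has operator norm at most $2^L$,
$$|\langle R,FR\rangle-\langle R_0,FR_0\rangle|\le2^{L+2}\,16^m\,r\,\theta^{-D}.$$
This is less than $1$ if the constant in the definition of $D$ is large enough. Then (4) contradicts (3). □

The following definition collects what we need from a family of points and inequalities. The keys in it play the role of the random shifts in Sherstov's pattern matrices [21]. Slacks that count violated parity constraints minus one also underlie the linear lower bounds of Göös et al. [10].

**Definition 3.5** A *test* of type $q$ and length $L\ge5$ for $K$ consists of a finite set $N'$ of *sites*, points $p(\xi)\in K\cap\mathrm{CG}$ for $\xi\in Z^{N'}$, and a random $\omega$ with finitely many outcomes. Each outcome specifies

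- disjoint sets $I_1,\dots,I_5\subseteq N'$ whose union $I$ has at most $L$ elements,
- a *key* $\sigma_i\in Z$ for each $i\in I$, and
- an $A$-odd cycle inequality with at most $L$ edges whose slack is at least $-\varepsilon$ on $K$.

We require that its slack $s_\omega(\xi)$ at $p(\xi)$ satisfies, for all $z\in Z^5$,

$$s_\omega(\xi)=s(z)\qquad\text{whenever }\xi_i=\sigma_iz_k\text{ for all }k\text{ and all }i\in I_k.\tag{5}$$

Put $\eta=\varepsilon/(2L^2)$. For $y\in Z^I$, let $\mu(\omega,y)$ equal $(1-\eta)\sigma_iy_i$ on the bits of each site $i\in I$, and $0$ on all other bits. A set of sites is a *$J$-transversal* if it consists of one site from each $I_k$ with $k\in J$. The test is *$(\beta,D)$-spread* if

$$\mathbb E_\omega\bigl[\mathbf 1\{S\text{ is a }J\text{-transversal}\}\cdot\mathbb E_{\mu(\omega,y)}f\bigr]\le\beta\,\mathbb E_\xi f\tag{6}$$

for every $J\in\mathcal J$, every $q$-set $S\subseteq N'$, every choice of $y$ as a function of $(I_1,\dots,I_5)$, and every $f\ge0$ of degree at most $2D$.

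**Lemma 3.6** *There is a constant $C\ge1$ with the following property. If $K$ has a test of type $q$ and length $L$ that is $(\beta,D)$-spread for $D=\lceil CL^4(L+\ln n)\rceil$, then*
$$\operatorname{sxc}(K)\ge\min\Bigl\{n^3,\ \Omega\Bigl(\frac1{\beta L^{q+1}D^q}\Bigr)\Bigr\}.$$

**Proof** Let $r=\operatorname{sxc}(K)\le n^3$. By (5), each $s_\omega$ attains the value $0$. So Lemma 2.2 gives positive semidefinite matrices with
$$\operatorname{Tr}(U_\omega V(\xi))=s_\omega(\xi)+c_\omega\le L,\qquad0\le c_\omega\le\varepsilon .$$
Restrict all matrices to the range of $\bar U=\mathbb E_\omega U_\omega$, and replace them by $\bar U^{-1/2}U_\omega\bar U^{-1/2}$ and $\bar U^{1/2}V\bar U^{1/2}$. This does not increase $r$, so we may assume $\mathbb E_\omega U_\omega=\mathrm{Id}$.

Identify $z\in Z^5$ with the element of $Z^I$ that equals $z_k$ on $I_k$. Under $\mu(\omega,z)$, the condition in (5) fails with probability at most $3L\eta/2$. Hence

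$$\bigl|\mathbb E_{\mu(\omega,z)}\operatorname{Tr}(U_\omega V)-s(z)\bigr|\le2\varepsilon.\tag{7}$$

We apply Lemma 3.4 to $V/L$ and the pairs $(\omega,z)$, where $z$ is uniform in $Z^5\cup\{*\}$ and $\mu(\omega,*)=0$. There are at most $3L$ biased bits, and we take $\alpha=\varepsilon/(3L(|Z|^5+1))$. If $C$ is large enough, then after rescaling we obtain $R$ of degree at most $D$ with

$$\mathbb E_\omega\sum_{z\in Z^5\cup\{*\}}\bigl|\mathbb E_{\mu(\omega,z)}\operatorname{Tr}\bigl(U_\omega(V-RR^T)\bigr)\bigr|\le\varepsilon/3.\tag{8}$$

The term $z=*$ shows that $\mathbb E_\xi\|R\|^2\le L+1$. Call $\omega$ *good* if the sum in (8) is at most $\varepsilon$ and $\operatorname{Tr}U_\omega\le3r$. By Markov's inequality, $\omega$ is good with probability at least $\frac13$.

For a site $i$ and $g\in Z$, let $\nabla_{i,g}R(\xi)$ be $R(\xi)$ minus the value of $R$ after replacing $\xi_i$ by $\xi_ig$. For a $q$-set $S$ of sites, put
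$$f_S(\xi)=\sum_{g\in Z^S}\Bigl\|\Bigl(\prod_{i\in S}\nabla_{i,g_i}\Bigr)R(\xi)\Bigr\|^2 .$$
This function is nonnegative and has degree at most $2D$. The operator $\nabla_{i,g}$ multiplies each monomial by $0$ or $2$, and by $0$ if the monomial contains no bit of site $i$. A monomial of $R$ therefore contributes to at most $D^q$ sets $S$. Parseval's identity gives

$$\sum_S\mathbb E_\xi f_S\le(4|Z|D)^q\,\mathbb E_\xi\|R\|^2=\mathcal O(LD^q).\tag{9}$$

Fix a good $\omega$. For $y\in Z^I$, let $\xi y$ arise from $\xi$ by multiplying $\xi_i$ by $y_i$ for all $i\in I$. If $\xi$ has means $\mu(\omega,\mathbf 1)$, then $\xi y$ has means $\mu(\omega,y)$. Let $u(z)$ be the function $\xi\mapsto U_\omega^{1/2}R(\xi z)$, viewed as a vector with squared norm $\mathbb E_{\mu(\omega,\mathbf 1)}\|U_\omega^{1/2}R(\xi z)\|^2$. By (7) and goodness, $u$ satisfies the hypothesis of Lemma 3.3. So $\|\partial_{J,z,z'}u\|^2\ge3\varepsilon$ for some $J,z,z'$.

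For each $k\in J$, change $z_k$ into $z'_k$ at one site of $I_k$ after the other, following a fixed order of $N'$. This writes $\partial_{J,z,z'}u$ as the telescoping sum
$$\xi\mapsto U_\omega^{1/2}\sum_{S}\Bigl(\Bigl(\prod_{k\in J}\nabla_{i_k,\,z_kz'_k}\Bigr)R\Bigr)(\xi y^S)$$
over the at most $L^q$ transversals $S=\{i_k\mid k\in J\}$. Here $y^S_i=z'_k$ if $k\in J$ and $i\in I_k$ precedes $i_k$, and $y^S$ agrees with $z$ elsewhere. Since $U_\omega\preceq3r\,\mathrm{Id}$, the Cauchy–Schwarz inequality yields
$$3\varepsilon\le3rL^q\sum_{J,z,z'}\ \sum_{S}\mathbf 1\{S\text{ is a }J\text{-transversal}\}\;\mathbb E_{\mu(\omega,y^S)}f_S .$$
The right-hand side is defined and nonnegative for every $\omega$, and the number of triples $(J,z,z')$ is a constant. Taking expectations and using (6) and (9), we get $\varepsilon=\mathcal O(r\beta L^{q+1}D^q)$. □

It remains to construct tests. Given five sets $I_1,\dots,I_5$, we call a subset of their union *wide* if it meets $I_k$ and $I_{k'}$ for some nonadjacent pair $k,k'$. Every $J$-transversal is wide.

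**Lemma 3.7** *Let $G$ have gap $\gamma$, let $L=10\lceil\Lambda\rceil$, and suppose that $\nu\ge4L^2$. There is a random simple cycle of length at most $L$, with a partition of its vertices into consecutive nonempty arcs $I_1,\dots,I_5$, such that for every $T\subseteq N$*

$$\Pr[T\text{ is wide}]\le\Bigl(\frac{16L}{d}\Bigr)^{|T|}\Bigl(\frac d\nu\Bigr)^2.\tag{10}$$

**Proof** Put $\ell=L/5$ and $\lambda=1-\gamma\ge\frac12$, so that $\lambda^\ell\le n^{-2}$. For $t\ge1$ we have

$$P^t_{ij}\le\sqrt{\pi_i\pi_j}+\lambda^t\qquad\text{and}\qquad P^t_{ij}\le\frac1\nu+\frac{4\lambda^t}{d}.\tag{11}$$

The first bound follows from the spectral decomposition. The second one is clear for $t=1$. For $t\ge2$, the columns of $P$ have squared norm at most $1/d$, so the spectral decomposition of the middle factor in $P\,P^{t-2}P$ gives $P^t_{ij}\le\sqrt{\pi_i\pi_j}+\lambda^{t-2}/d$.

Choose a closed walk $(v_t)_{t\in\mathbb Z/L}$ with probability proportional to $\prod_tP_{v_tv_{t+1}}$. The normalizing constant is $\operatorname{Tr}P^L\ge1$, as $L$ is even. Let $N_k=\{v_t\mid(k-1)\ell\le t\le k\ell\}$. Times in nonadjacent windows have cyclic distance at least $\ell$. By (11), two such times carry the same vertex with probability at most $\sum_i(\pi_i+n^{-2})^2\le4/\nu$. Thus, with probability at least $1-2L^2/\nu\ge\frac12$, the sets $N_k$ and $N_{k'}$ are disjoint for all nonadjacent $k,k'$. We condition on this event.

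Among all closed walks made of five consecutive pieces, the $k$-th of which lies in $N_k$, choose a shortest one. Each piece is a path. It has at least one edge, because its ends lie in the disjoint sets $N_{k-1}$ and $N_{k+1}$. Adjacent pieces share only their common end, since otherwise both could be shortened. Nonadjacent pieces are disjoint. We have thus found a simple cycle. Let $I_k\subseteq N_k$ be the vertex set of the $k$-th piece without its last vertex.

Let $T$ be wide and $j=|T|$. Then the original walk visits the vertices of $T$ at $j$ distinct times, two of which have cyclic distance at least $\ell$. So the cyclic gaps $g_1,\dots,g_j$ between these times are at most $L-\ell$. There are at most $L^j$ assignments of such times to $T$. Before conditioning, each of them is realized with probability at most
$$\prod_{h=1}^j\Bigl(\frac1\nu+\frac{4\lambda^{g_h}}d\Bigr).$$
Expand this product into $2^j$ terms and recall that $1/\nu\le4/d$. A term with at least two factors $1/\nu$ is at most $(4/d)^j(d/\nu)^2$. In every other term, the exponents of $\lambda$ sum to at least $\ell$, so the term is at most $(4/d)^jn^{-2}\le(4/d)^j(d/\nu)^2$. The conditioning costs a factor of at most $2$, and (10) follows. □

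For integral points, uniformly random keys will give (6) directly. For fractional points in a general graph we have no such keys, and we use the following estimate instead.

**Lemma 3.8** *Let $f\ge0$ have degree at most $t$, where $t\ge2$. Let $\mu\in[-1,1]^M$ be a random vector, let $\mathcal E$ be an event, and let $(\mu',\mathcal E')$ be an independent copy of $(\mu,\mathcal E)$. Then*
$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\,\mathbb E_\mu f\bigr]\le e^2\,\mathbb E_\xi f\cdot\Bigl(\mathbb E\bigl[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}(1+t)^{|\operatorname{supp}\mu\,\cap\,\operatorname{supp}\mu'|}\bigr]\Bigr)^{1/2}.$$

**Proof** The left-hand side equals $\sum_T\hat f(T)\,\mathbb E[\mathbf 1_{\mathcal E}\mu^T]$, where $\mu^T=\prod_{i\in T}\mu_i$. By the Cauchy–Schwarz inequality, it is at most
$$\Bigl(\sum_Tt^{-|T|}\hat f(T)^2\Bigr)^{1/2}\Bigl(\mathbb E\Bigl[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\prod_i(1+t\mu_i\mu_i')\Bigr]\Bigr)^{1/2}.$$
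The second factor is bounded as claimed. By (2), the first factor is at most $\|f\|_{1+1/t}$. Hölder's inequality and (2) give
$$\mathbb E_\xi f^{1+1/t}\le(\mathbb E_\xi f)^{1-1/t}(\mathbb E_\xi f^2)^{1/t}\le e^2(\mathbb E_\xi f)^{1+1/t},$$
and hence $\|f\|_{1+1/t}\le e^2\,\mathbb E_\xi f$. □

**Proof of Theorem 3.1** For (a) and (b), let $L=10\lceil\Lambda\rceil$ and let $D=\mathcal O(\Lambda^5)$ be as in Lemma 3.6. A graph with a gap is not bipartite and hence contains a cycle. The slack of a corresponding inequality is nonconstant and bounded below on $K$, so $\operatorname{sxc}(K)\ge1$. If $\nu<4L^2$, then $d\nu^2\le\nu^3=\mathcal O(\Lambda^6)$ and there is nothing more to prove. Otherwise we take the random cycle of Lemma 3.7 and the sites $N'=N$. Let $e^*$ be the edge of the cycle that joins $I_5$ to $I_1$.

(a) We build a test of type 2. Let $p(\xi)\in\mathrm{BQP}$ be given by $x_i=(1+\xi_i)/2$ and $X_{ij}=x_ix_j$, so that $w^B_{ij}=\delta(\xi_i,\xi_j)$. Choose the keys independently and uniformly. Let $E^A$ be the symmetric difference of $\{e^*\}$ and the set of cycle edges $ij$ with $\sigma_i\ne\sigma_j$. The latter set has even size, so $|E^A|$ is odd.

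An edge $ij\ne e^*$ contributes $\delta(\sigma_i\xi_i,\sigma_j\xi_j)$ to (1), and $e^*$ contributes one minus the corresponding number. This proves (5). For fixed arcs, averaging $\mathbb E_{\mu(\omega,y)}f$ over the keys gives $\mathbb E_\xi f$. By (10), the test is $(\beta,D)$-spread with $\beta=(16L/\nu)^2$. Since $\beta L^3D^2=\mathcal O(\Lambda^{15}/\nu^2)$, Lemma 3.6 gives the claim.

(b) Put $H=(1+2D)^3$. If $d<16HL^2=\mathcal O(\Lambda^{17})$, the claim follows from (a). Otherwise we build a test of type 3. For $\xi\in Z^N$, define $p(\xi)$ by

$$x_i=\tfrac12,\qquad X_{ij}=\tfrac12\bigl(1-\delta(\xi_i,\xi_j)\bigr).\tag{12}$$

This point lies in $\mathrm{BQP}^{LP}$ and has $w^B_{ij}=\delta(\xi_i,\xi_j)\le\frac23$. It satisfies (1) for $|E^A|=1$ by the triangle inequality, and for $|E^A|\ge3$ because $w^A_{ij}\ge\frac13$. Thus $p(\xi)\in\mathrm{CG}$. Let all keys be $\mathbf 1$ and let $E^A=\{e^*\}$. Then (5) holds.

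To verify (6), let $\mathcal E$ be the event that the triple $S$ is a $J$-transversal. By (10), $\Pr[\mathcal E]\le(16L)^3/(d\nu^2)$. Fix an outcome in $\mathcal E$ with vertex set $I$, and let $I'$ belong to an independent copy. On $\mathcal E'$, the set $I\cap I'$ contains $S$ and is wide for the copy. Hence
$$\mathbb E\bigl[\mathbf 1_{\mathcal E'}H^{|I\cap I'|}\bigr]\le\Bigl(\frac d\nu\Bigr)^2\sum_{S\subseteq T\subseteq I}\Bigl(\frac{16HL}d\Bigr)^{|T|}\le\frac{(16HL)^3}{d\nu^2}\Bigl(1+\frac{16HL}d\Bigr)^L\le\frac{e\,(16HL)^3}{d\nu^2}.$$
Each site has three bits. So Lemma 3.8 with $t=2D$ proves (6) with $\beta=\mathcal O(L^3H^{3/2}/(d\nu^2))$. Now
$$\beta L^4D^3=\mathcal O\bigl(L^7D^{15/2}/(d\nu^2)\bigr)=\mathcal O\bigl(\Lambda^{45}/(d\nu^2)\bigr),$$
and Lemma 3.6 gives the claim.

(c) We build a test of type 3 with $L=5$, so that $D=\mathcal O(\log n)$. Take $n'=\lfloor n/8\rfloor$ sites and name $8n'$ of the vertices by the pairs $(i,g)\in N'\times Z$. For $\xi\in Z^{N'}$, give the vertex $(i,g)$ the label $\xi_ig$, and give the remaining vertices the label $\mathbf 1$. Let $p(\xi)$ be the point (12) for these labels.

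Choose distinct sites $i_1,\dots,i_5$ and their keys uniformly, and put $I_k=\{i_k\}$. Take the cycle through the vertices $(i_k,\sigma_{i_k})$ in this order, and let $E^A$ consist of its closing edge. If $\xi_{i_k}=\sigma_{i_k}z_k$, then the $k$-th vertex has the label $z_k$, which proves (5). Averaging over the keys as in (a) proves (6) with $\beta=1/\binom{n'}3$. Lemma 3.6 gives $\operatorname{sxc}(K)=\Omega(n^3/\log^3n)$. □

**Remark 3.9** Relaxations of the BoxQP usually have further variables $Y_i$ for the squares $x_i^2$. Projecting them out does not increase the order of a formulation, and the projection of a valid relaxation contains $\mathrm{BQP}$. Thus Theorem 3.1(a) applies to every such relaxation that implies the inequalities (1).

## 4 Sparse and dense instances

We compare Theorem 3.1 with two known upper bounds. Let $r_{\mathrm{exact}}(G)=\operatorname{sxc}(\mathrm{CG})$, and let $r_{\mathrm{imply}}(G)$ be the least value of $\operatorname{sxc}(K)$ over all sets with $\mathrm{BQP}\subseteq K\subseteq\mathrm{CG}$. By [8, Theorem 3.6 and Remark 3.7], adding $16|E|n+n$ inequalities to $\mathrm{BQP}^{LP}$ gives an extended formulation of $\mathrm{CG}$. Hence $r_{\mathrm{exact}}(G)=\mathcal O(|E|n)$.

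**Remark 4.1** The second level of Lasserre's hierarchy [15] shows that $r_{\mathrm{imply}}(G)\le1+n+\binom n2$, cf. Anjos and Wolkowicz [1]. We recall the argument. Consider the linear functionals $\Psi$ on the functions of degree at most four on $\{0,1\}^N$ with $\Psi(1)=1$ and $\Psi(h^2)\ge0$ for all $h$ of degree at most two. This is one matrix inequality of the stated order. Put $x_i=\Psi(x_i)$ and $X_{ij}=\Psi(x_ix_j)$ for all pairs $ij$. Evaluations at binary points show that the projection contains $\mathrm{BQP}$.

On binary points, a McCormick slack $h$ satisfies $h=h^2$, and the slack of (1) for a triangle satisfies $h=h^2/2$. So these inequalities are implied. A longer $A$-odd cycle is split by a chord into two $A$-odd cycles, with the chord in $E^A$ for one of them and in $E^B$ for the other. As $w^A+w^B=1$, its slack is the sum of their slacks.

Write $\tilde\Theta$ for equality up to factors $(\log n)^{\mathcal O(1)}$.

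**Corollary 4.2** *For every family of graphs with $\Delta=\mathcal O(d)$ and gap $\gamma\ge(\log n)^{-\mathcal O(1)}$,*

$$r_{\mathrm{exact}}(G)=\tilde\Theta(|E|n)\qquad\text{and}\qquad r_{\mathrm{imply}}(G)=\tilde\Theta(n^2).\tag{13}$$

*In particular, (13) holds with probability tending to one for random regular graphs of fixed degree at least three, and for random graphs with independent edges of probability $p$, where $np/\ln n\to\infty$. Moreover, for all large $n$ and all $m$ with $n\le m\le\binom n2$, it holds for some graph with $n$ vertices and $m$ edges.*

**Proof** If $\Delta=\mathcal O(d)$, then $\nu=\Theta(n)$ and $d\nu^2=\Theta(|E|n)$. So (13) follows from Theorem 3.1 and the two upper bounds.

For random $d$-regular graphs, the nontrivial eigenvalues of $P$ have absolute value at most $2\sqrt{d-1}/d+o(1)$ with probability tending to one [9]. In the second model they are $o(1)$ by [6], and all degrees are $(1+o(1))np$ by Chernoff's bound.

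For the last claim, start with a random graph with $p=m/n^2$ if $m\ge n\ln^2n$, and with a cubic expander on $2\lfloor n/4\rfloor$ vertices otherwise. Then add vertices and edges until their numbers are $n$ and $m$. The tests in the proof of Theorem 3.1 remain tests for the larger graph when the new vertices receive a fixed label. Hence the lower bounds persist. □

The *metric cone* on $n$ points is defined by the inequalities $y_{ij}\le y_{ik}+y_{kj}$. Adding the inequalities $y_{ij}+y_{ik}+y_{jk}\le2$ gives the *metric polytope*. Both are thus described by $\mathcal O(n^3)$ inequalities.

**Corollary 4.3** *Every semidefinite formulation of the metric cone or the metric polytope on $n$ points has order $\Omega(n^3/\log^3n)$.*

**Proof** Let $\mathcal Y$ be one of these sets, let $G$ be complete, and let $K=\{(x,X)\mid w^B\in\mathcal Y\}$. Then $\operatorname{sxc}(K)\le\operatorname{sxc}(\mathcal Y)$. The set $K$ contains the points (12) and satisfies all inequalities (1) with $|E^A|=1$. So the test in the proof of Theorem 3.1(c) is a test for $K$, and Lemma 3.6 applies. □

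Table 1 summarizes the results.

**Table 1** Least order of semidefinite formulations

| Sparsity graph | Dimension bound [12] for $r_{\mathrm{exact}}$ | $r_{\mathrm{exact}}$ | $r_{\mathrm{imply}}$ |
|---|---|---|---|
| Cubic expander | $\Omega(n)$ | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^2)$ |
| $d$-regular expander | $\Omega(dn)$ | $\tilde\Theta(dn^2)$ | $\tilde\Theta(n^2)$ |
| Complete graph | $\Omega(n^2)$ | $\Omega(n^3/\log^3n)$ and $\mathcal O(n^3)$ | $\tilde\Theta(n^2)$ |

## 5 Conclusion

On expanders with comparable degrees, and in the worst case for every number $|E|\ge n$ of edges, the size $\mathcal O(|E|n)$ of the formulation of de Vries and Perscheid can be improved by at most a polylogarithmic factor, even with semidefinite constraints. On these graphs, a relaxation that is allowed to be stronger than the Chvátal–Gomory closure still needs order $n^2$ up to such a factor, and order $\mathcal O(n^2)$ suffices.

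The bounds are asymptotic and say nothing about the instances with $n\le125$ solved in [8]. We leave open whether the logarithmic factors can be removed, and in particular whether the metric polytope requires semidefinite formulations of order $\Omega(n^3)$.
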